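# On the Price of Time Conditioning in Latent Diffusion Transformers (DiTs)

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a latent Diffusion Transformer (DiT) approximates the score when time enters only through scales and shifts placed before and after its backbones. Consider $L$ tokens of dimension $d$, a frozen encoder, $N$ time-independent backbones of unlimited size, and input shifts of size at most $\kappa$. Under the data assumptions of Hu, Wu, Song and Liu (2024), the worst-case time-integrated squared score error is
$$\log\Big(1+\frac{L}{(N\kappa^d)^2}\Big)+o(\log L).$$
The lower bound comes from an explicit distribution with uniformly Lipschitz scores, and it holds for every backbone architecture. The upper bound rests on an exact entropy identity. In particular, for every distribution with a finite second moment, one backbone with no time input loses at most $\log L+O(1)$, and the leading constant is optimal. Finally, we show that one time-dependent bias inside the backbone removes the barrier.

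## 1 Introduction

We study how much a latent DiT must be told about the diffusion time. Hu et al. (2024, Theorem 3.1) state that a transformer score network attains $L^2$ error $\epsilon\sqrt{d_0}/\sigma(t)$ at every time $t\in[T_0,T]$, for any $\epsilon>0$. Here $d_0=dL$ is the latent dimension and $\sigma(t)$ is the noise variance. Following Peebles and Xie (2023), they let time act through scales and shifts. Their network class does not specify where these act, and their proof approximates one time slice of the score at a time.

The missing step matters in their architecture. Networks without a time input often work well (Sun et al., 2025), and the usual explanation is that the noise level can be read from directions orthogonal to the data. A latent encoder discards exactly those directions. Moreover, the class of Hu et al. has no spare channel or token in which to write the time. We therefore ask three questions.

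> **Question 1.** How accurate can a backbone be if it never receives the time?

> **Question 2.** How much is gained by modulating its input and output, or by using several backbones?

> **Question 3.** What suffices for arbitrary accuracy?

**Contributions.**

- **Distribution-Free Approximation.** For any data with a finite second moment, $N$ time-independent backbones attain integrated squared error $\log(1+O(d_0/N^2))$ (Theorem 3.1).
- **Matching Lower Bound.** We construct a distribution that satisfies the assumptions of Hu et al. and shows that the leading constant is optimal (Theorem 3.2). To leading order, input shifts are worth a factor $\kappa^d$ in the number of backbones, and input scales add nothing beyond one standard rescaling (Corollary 3.3).
- **Criteria for Removing the Barrier.** One interior shift gives arbitrary accuracy at all times (Proposition 4.1). Rotating the latent basis gives polynomially small error when $d\ge2$ (Proposition 4.2).

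**Organization.** Section 2 gives background. Section 3 gives the approximation limits, and Section 4 shows how to avoid them. Section 5 concludes. Related works and proofs are in the appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\mathbf 1\in\mathbb R^L$ for the all-ones vector. The rows of $X\in\mathbb R^{d\times L}$ are its *channels*, and $v\odot X=\operatorname{diag}(v)X$. The letter $Z$ denotes a standard Gaussian, and $\varphi_V$ is the density of $N(0,V)$. Logarithms are natural.

## 2 Background

### 2.1 Diffusion in a Linear Latent Space

Let $\beta(t)=e^{-t/2}$ and $\sigma(t)=1-e^{-t}$. For a latent variable $h\sim P_h$, let $P_t$ and $p_t$ be the law and density of $\beta(t)h+\sqrt{\sigma(t)}Z$. We use the assumptions of Chen et al. (2023) and Hu et al. (2024).

**Assumption 2.1 (Linear Latent Space).** The data are $x=Bh$, where $B\in\mathbb R^{D\times d_0}$ has orthonormal columns.

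**Assumption 2.2 (Tails).** The density $p_h$ is positive and $C^2$. For $\|h\|\ge A_0$, it is at most $(2\pi)^{-d_0/2}A_1e^{-A_2\|h\|^2/2}$.

**Assumption 2.3 (Lipschitz Scores).** For each $t\in[0,T]$, the score $\nabla\log p_t$ is $L_{s_+}$-Lipschitz.

Let $\mathcal P$ be the class of such $P_h$. We fix $d$, $0<T_0<T$ and the constants in the assumptions, and take $L$ large. We require $A_1\ge1$, $A_2\le1/4$ and $L_{s_+}\ge C_\star$, where $C_\star$ is the absolute constant of Lemma C.4. Unless stated otherwise, $C,c>0$ depend only on these fixed parameters.

### 2.2 Score Network and Transformers

We identify $\mathbb R^{d_0}$ with $\mathbb R^{d\times L}$ through the reshape layer. The score network is
$$s_W(x,t)=\big(W_Bf(W_B^\top x,t)-x\big)/\sigma(t).$$
We take $W_B=B$, as in the approximation proof of Hu et al. The component of the score orthogonal to the subspace is then exact, so the integrated squared score error is
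$$\mathcal E(f)=\int_{T_0}^T\mathbb E_{X\sim P_t}\Big\|\frac{f(X,t)-X}{\sigma(t)}-\nabla\log p_t(X)\Big\|^2dt .$$

The class $\mathcal T_p^{2,1,4}$ consists of maps $X\mapsto g(X+E)$. Here $E$ is a positional encoding, and $g$ is a composition of residual transformer blocks with two heads of size one and four hidden ReLU units.

## 3 Approximation Limits of Latent DiTs with Outer Modulation

### 3.1 Modulated Score Network Class

**Definition 3.1 (Outer Modulation).** For $N,\kappa\ge1$, let $\mathcal F(N,\kappa)$ consist of the maps
$$f(X,t)=\sum_{i=1}^Nc_i(t)\odot F_i\Big(a(t)\odot\big(X+b(t)\mathbf 1^\top\big)\Big)+c_0(t)\odot X+c_*(t)\mathbf 1^\top,$$
where:

- the backbones $F_i\in\mathcal T_p^{2,1,4}$ do not depend on $t$;
- the input scale $a(t)\in[1/L,L]^d$ and input shift $b(t)\in[-\kappa,\kappa]^d$ are measurable;
- the output coefficients $c_0,\dots,c_N,c_*$ are bounded measurable maps into $\mathbb R^d$, with no prescribed bound.

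As in a DiT, all tokens share the same modulation. Every component may depend on $P_h$.

### 3.2 Score Approximation Upper Bound

**Theorem 3.1 (Distribution-Free Approximation).** Let $\Gamma=(e^T-1)/(e^{T_0}-1)$. For every $P_h$ with a finite second moment and every $N\ge1$,
$$\inf_{f\in\mathcal F(N,1)}\mathcal E(f)\le\log\Big(1+\frac{8\Gamma^4d_0}{N^2}\Big).$$
It suffices to use the input scale $1/\beta(t)$, no input shift, and one active backbone at each time.

*Proof Sketch.* After rescaling, the forward process is a heat flow. On a time interval, the best time-independent field is the score of the time-averaged density. Its error is proportional to the rate at which added noise destroys information about the time. Averaging over translates of a partition makes these errors telescope. See Appendix C.1.

**Remark 3.1 (Comparing with Existing Works).** Sun et al. (2025) compute the error for a single data point. Kadkhodaie et al. (2026) prove sampling guarantees under low intrinsic dimension. In both settings, the noisy input reveals the time. Theorem 3.1 also covers full-dimensional data from which the time cannot be estimated.

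### 3.3 Score Approximation Lower Bound

**Theorem 3.2 (Lower Bound).** For every $\delta\in(0,1)$ there is $C_\delta$ such that the following holds for $L\ge C_\delta$ and all $N,\kappa\ge1$. Some $P_h\in\mathcal P$ satisfies
$$\mathcal E(f)\ge(1-\delta)\log\frac{L}{(N\kappa^d)^2}-C_\delta\log\log L\qquad\text{for all }f\in\mathcal F(N,\kappa).$$
This remains true when the $F_i$ are arbitrary measurable maps.

*Proof Sketch.* One channel has a random variance $V$. The value of $V$ selects one of about $\sqrt L$ positions for a short window of slightly non-Gaussian coordinates. After adding noise of variance $u$, the norm of the channel reveals $V+u$. The true score knows $u$ and can therefore locate the window.

We show that a modulated network can do no better than guess a short list of positions. Its guess fails while the window carries less than about $\log(\sqrt L/(N\kappa^d))$ nats of evidence. By de Bruijn's identity, missing the window costs twice that amount. See Appendix C.2.

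**Corollary 3.3 (Sharp Rate).** Uniformly in $N,\kappa\ge1$,
$$\sup_{P_h\in\mathcal P}\ \inf_{f\in\mathcal F(N,\kappa)}\mathcal E(f)=\log\Big(1+\frac{L}{(N\kappa^d)^2}\Big)+o(\log L).$$
Moreover, the left side is at most $\log(1+CL/(N\kappa^d)^2)+Ce^{-cL}$.

*Proof.* See Appendix C.3.

Thus bounded error requires $N\kappa^d\ge\sqrt L/(\log L)^{O(1)}$, and $N\kappa^d\ge\sqrt L$ suffices.

**Remark 3.2 (Consequence for the Approximation Theorem of Hu et al.).** Their guarantee implies $\mathcal E\le C\epsilon^2L$. With one backbone, bounded input shifts and outer modulation, it therefore fails for $\epsilon<c\sqrt{\log L/L}$, at any depth. For $\epsilon>C\sqrt{\log L/L}$, its time-averaged form holds without Assumptions 2.2 and 2.3 and without a time input to the backbone.

**Remark 3.3 (Scope).** Since the $F_i$ are arbitrary, Theorem 3.2 covers:

- $N$ experts with any assignment of times to experts;
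- a backbone of hidden width $N$ that is modulated just before a linear readout;
- any DiT whose internal modulations depend on $t$ through a code with $N$ values.

For the last class, with bounded input shifts, the code needs $\frac12\log_2L-O(\log\log L)$ bits to reach bounded error.

## 4 Provable Criteria for Removing the Barrier

Theorem 3.2 keeps real-valued modulation outside the backbones and freezes the encoder. Neither condition can be dropped.

**Proposition 4.1 (One Interior Shift Suffices).** Let $P_h\in\mathcal P$ and $\epsilon>0$. There is a network in $\mathcal T_p^{2,1,4}$, in which only one scalar bias depends on $t$, whose score error in $L^2(P_t)$ is at most $\epsilon$ for every $t\in[T_0,T]$.

**Proposition 4.2 (Rotated Encoder).** For each $P_h\in\mathcal P$ there is an orthogonal matrix $O$ such that the encoder $W_B=BO$ gives
$$\inf_{f\in\mathcal F(1,1)}\mathcal E(f)\le CL^{1-d}\log^dL.$$

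*Proof.* See Appendix D for both propositions.

**Remark 4.1.** Suppose there is no input shift and all channels share one input scale. Splitting the output by channel rewrites a rotated network as an unrotated one with at most $(N+2)d$ measurable backbones. In this case Theorem 3.2 holds for every rotation.

## 5 Discussion and Concluding Remarks

We determine the worst-case cost of keeping time outside the backbones of a latent DiT, including its leading constant.

**Practical Guidance.** A time-independent backbone loses only $O(\log L/L)$ in squared error per coordinate. A bounded number of time experts does not improve the worst-case leading term, whereas one interior bias removes it.

**Limitations and Future Direction.** Our upper bounds do not control network size. Theorem 3.1 is integrated over time, and we leave a bound at every individual time open. The lower bound concerns score error and does not exclude accurate sampling by other means. The sharp rate assumes that $d$, $T_0$ and $T$ are fixed.

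# Appendix

## A Related Works

**Time Conditioning.** Peebles and Xie (2023) modulate every block. Karras et al. (2022) add scalar input, output and skip scalings, and Balaji et al. (2022) use experts for different noise ranges. Sun et al. (2025), Kadkhodaie et al. (2026) and Chávez (2026) study removing the time input.

The noise-averaged density appears in Sahraee-Ardakan et al. (2026). Related potentials underlie the time-homogeneous models of Xu et al. (2022) and Christensen et al. (2025). We know of no earlier sharp worst-case bound for these score errors, and no earlier lower bound that allows modulation.

**Techniques.** Expressing the derivative of mutual information as a difference of Fisher informations is a known use of de Bruijn's identity (see Wibisono and Jog, 2018). Hiding a signal just below its detection threshold follows sparse estimation (Donoho et al., 1992). Our list bound combines an information-spectrum converse (Verdú and Han, 1994) with the $L^2$ argument of Córdoba (1977) for the planar Kakeya problem. Proposition 4.1 adapts the quantize-and-memorize method of Yun et al. (2020).

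## B Supplementary Theoretical Background

### B.1 Heat Flow Coordinates

Put $u=e^t-1$, and let $u_0,u_1$ correspond to $T_0,T$. Let $q_u$ be the density of $y_u=h+\sqrt uZ$. Then $\beta y_u\sim P_t$ and $du=\beta^{-2}dt$. Hence
$$\mathcal E(f)=\int_{u_0}^{u_1}\mathbb E\|\widehat G(y_u,u)-\nabla\log q_u(y_u)\|^2du,$$
where $\widehat G(y,u)=\beta(f(\beta y,t)-\beta y)/\sigma$. Definition 3.1 becomes
$$\widehat G(y,u)=\sum_{i=1}^N\tilde c_i\odot F_i(X')+\tilde c_0\odot y+\tilde c_*\mathbf 1^\top,\qquad X'=\gamma\odot(y+\tilde b\mathbf 1^\top).\tag{B.1}$$
Here $\gamma=\beta a$ and $\tilde b=b/\beta$. The coefficients $\tilde c$ are arbitrary bounded measurable functions of $u$.

Write $\mathsf H(q)=-\int q\log q$ and $\mathsf J(q)=\int\|\nabla q\|^2/q$.

**Lemma B.1 (de Bruijn's Identity; Stam, 1959; Dembo et al., 1991).** If $h$ has a finite second moment, then $\frac{d}{du}\mathsf H(q_u)=\frac12\mathsf J(q_u)$ for $u>0$.

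### B.2 Universal Approximation

**Lemma B.2 (Yun et al., 2020, Theorem 3).** Let $Q\subset\mathbb R^{d\times L}$ be a compact cube. Every continuous map $Q\to\mathbb R^{d\times L}$ is an $L^2(Q)$ limit of networks in $\mathcal T_p^{2,1,4}$.

We can clip all outputs to $[-K,K]$ with $d$ further blocks. Each has zero attention output and applies $x\mapsto x-\mathrm{ReLU}(x-K)+\mathrm{ReLU}(-x-K)$ to one channel.

It follows that $\mathcal T_p^{2,1,4}$ is dense in $L^2(\nu)$ for every finite measure $\nu$ with bounded density. Indeed, approximate the target by a bounded continuous map, apply Lemma B.2 on a large cube, and clip. Our constructions for $\mathcal F(N,\kappa)$ have inputs with bounded densities, so it suffices to give square-integrable backbones.

## C Proofs of Section 3

### C.1 Proof of Theorem 3.1

#### C.1.1 Auxiliary Lemmas

For $I=[u,u+w]$ with $u,w>0$, define
$$\bar q_I=\frac1w\int_Iq_v\,dv,\qquad M_w(u)=\frac1w\int_I\mathrm{KL}(q_v\|\bar q_I)\,dv,$$
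$$D(I)=\min_F\int_I\|F-\nabla\log q_v\|_{L^2(q_v)}^2dv .$$

**Lemma C.1 (Exact Cost of One Interval).** The minimizer is $F=\nabla\log\bar q_I$, and
$$D(I)=-2wM_w'(u)=2\,\mathrm{KL}(q_u\|\bar q_I)-2\,\mathrm{KL}(q_{u+w}\|\bar q_I).$$

*Proof.* Pointwise least squares gives the minimizer and the formula $D(I)=\int_I\mathsf J(q_v)dv-w\mathsf J(\bar q_I)$. Also,
$$M_w(u)=\mathsf H(\bar q_I)-\frac1w\int_I\mathsf H(q_v)\,dv .$$
For fixed $w$, the density $\bar q_I$ is itself a heat flow in $u$. Applying Lemma B.1 to both terms proves the first equality.

For the second, differentiate directly, using $\partial_u\bar q_I=(q_{u+w}-q_u)/w$:
$$wM_w'(u)=-\int(q_{u+w}-q_u)\log\bar q_I-\mathsf H(q_{u+w})+\mathsf H(q_u).$$
Dominated convergence justifies this step. Indeed, $|\log\bar q_I(y)|=O(1+\|y\|^2)$ locally uniformly in $u$, and $q_v\le(v'/v)^{d_0/2}q_{v'}$ for $v\le v'$. ∎

**Lemma C.2.** For every $v\in I$, we have $2\,\mathrm{KL}(q_v\|\bar q_I)\le\log(1+2d_0w^2/u^2)$.

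*Proof.* For $v,v'\in I$, data processing gives
$$\mathrm{KL}(q_v\|q_{v'})\le\frac{d_0}2\Big(\frac v{v'}-1-\log\frac v{v'}\Big)\le\frac{d_0(v-v')^2}{4u^2}.$$
Choose an interval $I'\subset I$ of length $\theta w$ that contains $v$. Then $\bar q_I\ge\theta\bar q_{I'}$. With $z=d_0w^2/(2u^2)$, convexity of KL gives
$$2\,\mathrm{KL}(q_v\|\bar q_I)\le\log\theta^{-2}+z\theta^2.$$
For $\theta^2=\min(1,1/z)$, this is at most $\log(1+4z)$. ∎

#### C.1.2 Main Proof

It suffices to cover $[u_0,u_1]$ by at most $N$ intervals with small total $D$. We then activate the corresponding minimizer on each interval.

If $N\le2\Gamma$, use one interval. By Lemmas C.1 and C.2, its cost is at most $\log(1+2d_0\Gamma^2)\le\log(1+8d_0\Gamma^4/N^2)$.

If $N>2\Gamma$, put $w=(u_1-u_0)/(N-1)$. Then $w\le u_0\Gamma/N<u_0/2$. For each $v\in[u_0-w,u_0]$, the intervals $[v+jw,v+(j+1)w]$ with $0\le j<N$ cover $[u_0,u_1]$. Their total cost, averaged over $v$, is
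$$\frac1w\int_{u_0-w}^{u_1}D([u,u+w])\,du\le2M_w(u_0-w)\le\log\Big(1+\frac{8d_0\Gamma^2}{N^2}\Big).$$
Some $v$ does at least as well as the average. ∎

### C.2 Proof of Theorem 3.2

Fix $\delta\in(0,1/3)$. We prove the bound with $1-3\delta$ in place of $1-\delta$. Constants may depend on $\delta$, except in Lemma C.4, where they are absolute.

#### C.2.1 The Hard Distribution

Call $\phi$ *admissible* if it is smooth, odd, supported in $[-1,1]$, and satisfies $|\phi|,|\phi'|,|\phi''|\le1/2$. For $V\in[2,3]$, the function $\varphi_V(1+\phi)$ is then a density with second moment $V$. Its convolution with $N(0,u)$ is $\varphi_{V+u}(1+\phi_{V,u})$, where
$$\phi_{V,u}(y)=\mathbb E\,\phi(\alpha y+\sqrt{u\alpha}\,Z),\qquad\alpha=\frac V{V+u}.$$

Let $\mathsf K(V,u)$ be the KL divergence of this convolution from $N(0,V+u)$. Let $\psi_{V,u}=\partial_y\log(1+\phi_{V,u})$, so that $|\psi_{V,u}|\le\alpha\le1$. For this convolution,
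$$\mathsf K=\tfrac12\log(2\pi e(V+u))-\mathsf H,\qquad\mathbb E\psi_{V,u}^2=\mathsf J-\frac1{V+u}.$$
Lemma B.1 therefore gives
$$\partial_u\mathsf K(V,u)=-\tfrac12\,\mathbb E\psi_{V,u}^2.\tag{C.1}$$

**Lemma C.3 (A Perturbation That Fades).** There are an admissible $\phi$ and constants $\Delta\in(0,1]$ and $\iota>0$ such that, for all $V\in[2,2+\Delta]$,
$$\mathsf K(V,u_0)\le\iota,\qquad\mathsf K(V,u_0)-\mathsf K(V,u_1)\ge(1-\delta)\iota .$$

*Proof.* Let $\chi$ be a nonzero even smooth bump supported in $[-1,1]$. For an odd integer $r$, put $\phi=\eta\chi^{(r)}/\varphi_2$, with $\eta>0$ small enough for admissibility. This function is orthogonal in $L^2(\varphi_2)$ to all polynomials of degree below $r$. If $\hat\phi_j$ are its Hermite coefficients, Mehler's formula gives
$$\|\phi_{2,u}\|_{L^2(\varphi_{2+u})}^2=\sum_{j\ge r}\hat\phi_j^2\Big(\frac2{2+u}\Big)^j>0 .$$
For $|x|\le1/2$, we have $x^2/3\le(1+x)\log(1+x)-x\le x^2$. Hence
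$$\frac{\mathsf K(2,u_1)}{\mathsf K(2,u_0)}\le3\Big(\frac{2+u_0}{2+u_1}\Big)^r\le\frac\delta2$$
for large $r$. By continuity in $V$, the claim holds for small $\Delta$ and $\iota=\max_{V\in[2,2+\Delta]}\mathsf K(V,u_0)$. ∎

Put $n=L-1$ and $\omega=(2+u_1)/\sqrt n$. Let $m$ be an integer with $1\le m\le1/\omega$. Define the *position* and the *window*
$$k(V)=1+\lfloor(V-2)/\omega\rfloor,\qquad\mathcal W(V)=\{k(V),\dots,k(V)+m-1\}\subset\{1,\dots,n\}.$$

Write each channel in an orthonormal basis of $\mathbb R^L$ whose first vector is $\mathbf 1/\sqrt L$. Call the first coordinate its *offset* and the other $n$ coordinates its *pattern*. An input shift changes only the offsets.

Under the hard distribution $P_h$, the $d$ offsets and $d$ patterns are independent, with the following laws.

- Each offset is $\sqrt L\,U+Z$, where $U$ is uniform on $[-1,1]$.
- For the first pattern, draw $V$ uniformly from $[2,2+\Delta]$. Given $V$, the coordinates are independent. They have density $\varphi_V(1+\phi)$ on $\mathcal W(V)$ and $\varphi_V$ elsewhere.
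- The other patterns are built in the same way, with $\phi=0$ and their own independent variances.

Given $V$, the first pattern $y$ of $y_u$ has density $e^{\ell_V(y)}\prod_j\varphi_{V+u}(y_j)$ and score $G_V$, where
$$\ell_V(y)=\sum_{j\in\mathcal W(V)}\log(1+\phi_{V,u}(y_j)),\qquad G_V(y)=-\frac y{V+u}+\nabla\ell_V(y).$$
Its unconditional score is $\bar G(y)=\mathbb E[G_V(y)\mid y]$. We suppress the dependence of $\ell_V$, $G_V$ and $\bar G$ on $u$.

#### C.2.2 Auxiliary Lemmas

**Lemma C.4 (Regularity).** For large $L$, the distribution $P_h$ satisfies Assumption 2.2 with $A_1=1$ and $A_2=1/4$. It satisfies Assumption 2.3 with an absolute constant $C_\star$. Moreover, for all $y$ and all $u\in[0,u_1]$,
$$\mathbb E\big[\|G_V-\bar G\|^2\mid y\big]\le C/(2+u).\tag{C.2}$$

*Proof.* **Step 1: Tails.** A pattern has density at most $(2\pi)^{-n/2}2^{-n/2}(3/2)^me^{-\|y\|^2/6}$. An offset has density at most
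$$(2\pi)^{-1/2}e^{-(|x|-\sqrt L)_+^2/2}\le(2\pi)^{-1/2}e^{L/4-x^2/8}.$$
Since $m\le\sqrt n$, we have $2^{-n/2}(3/2)^me^{L/4}\le1$ for large $L$. This proves the tail bound. The density is positive and smooth by construction.

**Step 2: Dependence on $V$.** Put $\tau=2+u$, so that $\alpha\le3/\tau$ and $u\alpha\le3$. For $\xi=\alpha y+\sqrt{u\alpha}Z$,
$$\partial_V\xi=(\partial_V\log\alpha)\big(\xi-\tfrac12\sqrt{u\alpha}\,Z\big),\qquad0\le\partial_V\log\alpha\le\tfrac12 .$$
The functions $\phi'$ and $\phi''$ vanish for $|\xi|>1$. It follows that
$$|\partial_V\phi_{V,u}|\le C,\qquad|\psi_{V,u}|+|\partial_V\psi_{V,u}|+|\partial_y\psi_{V,u}|\le C/\tau .$$

Let $\varrho=|V-V'|/\omega$. The windows of $V$ and $V'$ differ in at most $2(1+\varrho)$ coordinates, and $m|V-V'|\le\varrho$. Hence
$$|\ell_V-\ell_{V'}|\le C(1+\varrho),\qquad\|\nabla\ell_V-\nabla\ell_{V'}\|^2\le C\tau^{-2}(1+\varrho).\tag{C.3}$$

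**Step 3: The Posterior of $V$.** The variable $z=\tau/(V+u)$ ranges over a subinterval of $[2/3,1]$. Given $y$, its density is proportional to $e^{-\Psi(z)+\ell_V(y)}$, where
$$\Psi(z)=\frac{z\|y\|^2}{2\tau}-\Big(\frac n2-2\Big)\log z .$$
Let $z_*$ minimize $\Psi$ on this interval, and let $V_*$ be the corresponding variance. Put $R=n+\|y\|^2/\tau$. We claim that
$$\operatorname{sign}(z-z_*)\,\Psi'(z)\ge R|z-z_*|/16 .$$
If $\|y\|^2/\tau\le3n$, this follows from $\Psi''\ge n/4\ge R/16$. Otherwise $\Psi'\ge\|y\|^2/(4\tau)\ge R/16$ throughout. Then $z_*$ is the left endpoint, and the claim follows from $|z-z_*|\le1$.

Put $x=\sqrt R(z-z_*)$, and let $\mathbb E_0$ refer to the density proportional to $e^{-\Psi}$. On each side of zero, this density is $e^{-x^2/32}$ times a nonincreasing function of $|x|$. Thus $|x|$ is stochastically dominated by $4|Z|$ under $\mathbb E_0$.

Since $\tau\le2+u_1$, we also have $|V-V_*|/\omega\le\frac94|x|$. By (C.3) and Jensen's inequality,
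$$\mathbb E[x^2\mid y]\le\mathbb E_0\big[x^2e^{C(1+|x|)}\big]\,\mathbb E_0\big[e^{C(1+|x|)}\big]\le C.$$
Using (C.3) again,
$$\|G_V-G_{V_*}\|^2\le\frac{2\|y\|^2x^2}{\tau^2R}+\frac{C(1+|x|)}{\tau^2}\le\frac{C(1+x^2)}\tau .$$
The conditional mean minimizes squared error, so (C.2) follows.

**Step 4: The Hessian.** We have $\nabla\bar G=\mathbb E[\nabla G_V\mid y]+\operatorname{Cov}(G_V\mid y)$. By Step 2 and (C.2), both terms have operator norm at most $C/\tau$. The same argument covers the patterns with $\phi=0$.

A noisy offset is a log-concave law convolved with $N(0,1+u)$. Its log-density therefore has second derivative in $[-1/(1+u),0]$. Finally,
$$\nabla^2\log p_t(\beta y)=(1+u)\nabla^2\log q_u(y),$$
and this matrix is block diagonal in the chosen basis. ∎

From now on, let $u$ be uniform on $[u_0,u_1]$ and independent of the data and noise. Fix a network of the form (B.1), and let $X'$ be its modulated input. We reveal one additional number by setting
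$$\rho=\log\big(\gamma_1(u)^2(V+u)\big),\qquad\Omega=(X',\rho).$$

**Lemma C.5 (The Window Cannot Be Listed).** Let $\mathcal L(\Omega)$ be a measurable list of at most $S$ integers. Then
$$\Pr[k(V)\in\mathcal L(\Omega)]\le\frac Cm+\frac C{\log L}+Ce^{(1+\delta)m\iota}\,\frac{S\kappa^d(\log L)^{2d+2}}{\sqrt L}.$$

*Proof.* **Step 1: Remove the Perturbation.** Given $(u,V)$, the variable $\ell_V(y)$ is a sum of $m$ independent bounded terms. Each has mean $\mathsf K(V,u)\le\iota$, by (C.1) and Lemma C.3. Chebyshev's inequality gives
$$\Pr[\ell_V>(1+\delta)m\iota]\le C/m.$$
Let $\Pr_0$ be the law of the noisy variables and hidden variances when $\phi=0$. The likelihood ratio is $e^{\ell_V}$. Hence every event $A$ satisfies
$$\Pr[A]\le C/m+e^{(1+\delta)m\iota}\,{\Pr}_0[A].\tag{C.4}$$

**Step 2: Scaling Cannot Align the Windows.** Let $\pi(\rho,k)$ be the joint density of $(\rho,k(V))$ with respect to Lebesgue measure times counting measure. It is the same under both laws.

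Given $u$, the density of $\rho$ is at most $C$. Moreover, $V$ equals $V_u(\rho):=e^\rho\gamma_1(u)^{-2}-u$. With an independent copy $u'$ of $u$, we obtain
$$\mathbb E\,\pi(\rho,k(V))=\sum_k\int\pi^2d\rho\le C\,\mathbb E_{u,u'}\operatorname{Leb}\big\{\rho:V_u(\rho)\in[2,3],\ |V_u(\rho)-V_{u'}(\rho)|\le\omega\big\}.$$
The first condition confines $\rho$ to an interval of length at most one. The second reads
$$\big|e^\rho\big(\gamma_1(u)^{-2}-\gamma_1(u')^{-2}\big)-(u-u')\big|\le\omega .$$
If $|u-u'|\ge2\omega$, it confines $\rho$ to an interval of length at most
$$\log\frac{|u-u'|+\omega}{|u-u'|-\omega}\le\frac{4\omega}{|u-u'|}.$$
Thus $\mathbb E\pi\le C\omega\log L$, whatever the scale function is. By Markov's inequality, the event $\mathcal A_1=\{\pi(\rho,k(V))\le\omega\log^2L\}$ fails with probability at most $C/\log L$.

**Step 3: Bound the Remaining Information.** Under $\Pr_0$, the pattern of channel $o$ in $X'$ is $e^{\rho_o/2}Z_o$. Here $\rho_1=\rho$, the other $\rho_o$ are defined in the same way, and the $Z_o$ are standard Gaussian vectors independent of all other variables. Given $u$, each $\rho_o$ has density at most $C$ and lies in $[-C\log L,C\log L]$.

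The average entry of channel $o$ in $X'$ is
$$v_o=\gamma_o\big(U_o+\sqrt{(1+u)/L}\,\zeta_o+\tilde b_o\big),\qquad\zeta_o\sim N(0,1).$$
The event $\mathcal A_2=\{\max_o|\zeta_o|\le\sqrt L\}$ fails with probability at most $d/L$. Given $u$ and restricted to $|\zeta_o|\le\sqrt L$, the variable $v_o$ has subdensity at most $1/(2\gamma_o)$, supported on $|v|\le C\kappa\gamma_o$. Since $c/L\le\gamma_o\le L$, this subdensity is at most
$$C\min(L,\kappa/|v|)\,\mathbb 1\{|v|\le C\kappa L\}.$$
This envelope does not depend on $u$, and its integral is at most $C\kappa\log L$.

Put $\Xi=(\rho_2,\dots,\rho_d,v_1,\dots,v_d)$. Its coordinates are independent given $(u,V)$. On $\mathcal A_2$, its conditional subdensity is therefore bounded by one fixed function with integral at most $C\kappa^d(\log L)^{2d-1}$.

The observation $\Omega$ is a function of $\rho$, $\Xi$ and the $Z_o$. Insert any fixed values for $\Xi$ and the $Z_o$, so that the list depends only on $\rho$. The probability that $\mathcal A_1$ holds and this list contains $k(V)$ is at most $C\log L\cdot S\omega\log^2L$. Integrating against the envelope gives
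$${\Pr}_0\big[\mathcal A_1\cap\mathcal A_2\cap\{k(V)\in\mathcal L\}\big]\le CS\omega\kappa^d(\log L)^{2d+2}.$$
Apply (C.4), add the two failure probabilities, and use $\omega\le C/\sqrt L$. ∎

**Lemma C.6 (From Output Modulation to a List).** Let $g=\nabla\ell_V(y)$. Let $\hat g=\sum_{i=1}^r\theta_i(u)\Phi_i(\Omega)$, where the $\theta_i$ are bounded scalar functions and the $\Phi_i$ are measurable maps into $\mathbb R^n$. There is a list $\mathcal L(\Omega)$ of size at most $m^2r/\delta$ such that
$$\mathbb E\|\hat g-g\|^2\ge(1-\delta)\big(\mathbb E\|g\|^2-m\Pr[k(V)\in\mathcal L]\big).$$

*Proof.* Condition on $\Omega$. Apply Gram–Schmidt to $\theta_1,\dots,\theta_r$ in the conditional $L^2$ space. This gives at most $r$ orthonormal functions $e_i$, measurably in $\Omega$. Define
$$\lambda_j=\mathbb E\Big[\mathbb 1\{j\in\mathcal W(V)\}\sum_ie_i^2\ \Big|\ \Omega\Big].$$
Every window has $m$ elements, so $\sum_j\lambda_j\le mr$.

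The coordinate $g_j$ vanishes unless $j\in\mathcal W(V)$. By Cauchy–Schwarz, its projection onto the span of the $e_i$ has squared norm at most $\lambda_j\mathbb E[g_j^2\mid\Omega]$. Since $\hat g_j$ lies in that span,
$$\mathbb E[(\hat g_j-g_j)^2\mid\Omega]\ge(1-\lambda_j)\,\mathbb E[g_j^2\mid\Omega].$$

The set $\mathcal J=\{j:\lambda_j>\delta\}$ has at most $mr/\delta$ elements. Let $\mathcal L$ consist of the positions whose windows meet $\mathcal J$. Sum the last inequality over $j\notin\mathcal J$. Since $|g_j|\le1$, we have $\sum_{j\in\mathcal J}g_j^2\le m\,\mathbb 1\{k(V)\in\mathcal L\}$, and the claim follows. ∎

#### C.2.3 Main Proof

Put
$$\Lambda=\log\frac{\sqrt L}{N\kappa^d}-(2d+5)\log\log L .$$
If $\Lambda<\log\log L$, the asserted bound is nonpositive for large $C_\delta$. Otherwise, take $m=\lfloor\Lambda/((1+\delta)\iota)\rfloor$. For large $L$, we have $1\le m\le C\log L\le1/\omega$. Lemma C.4 then gives $P_h\in\mathcal P$.

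Let $\widehat G_1$ be the first pattern of the network output (B.1). By independence of the blocks, the corresponding part of the true score is $\bar G=\mathbb E[G_V\mid y_u,u]$. Orthogonality of conditional expectation and (C.2) give
$$\mathcal E(f)\ge(u_1-u_0)\,\mathbb E\|\widehat G_1-G_V\|^2-C=(u_1-u_0)\,\mathbb E\|\hat g-g\|^2-C,$$
where $\hat g=\widehat G_1+y/(V+u)$ and $g=\nabla\ell_V(y)$.

We check that Lemma C.6 applies with $r=N+2$. The vector $\gamma_1y$ is part of $\Omega$, and the output bias has no pattern component. The backbones contribute $N$ terms of the required form. The two remaining terms are
$$\tilde c_{0,1}\,y=\frac{\tilde c_{0,1}}{\gamma_1}\cdot(\gamma_1y),\qquad\frac y{V+u}=\gamma_1\cdot e^{-\rho}(\gamma_1y).$$

The resulting list has size at most $CN\log^2L$. By Lemma C.5 and the choice of $m$,
$$m\Pr[k(V)\in\mathcal L]\le m\Big(\frac Cm+\frac C{\log L}\Big)\le C.$$
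By (C.1) and Lemma C.3,
$$(u_1-u_0)\,\mathbb E\|g\|^2=2m\,\mathbb E\big[\mathsf K(V,u_0)-\mathsf K(V,u_1)\big]\ge2(1-\delta)m\iota .$$
Combining these bounds yields
$$\mathcal E(f)\ge2(1-\delta)^2m\iota-C\ge2(1-3\delta)\Lambda-C.$$
Substituting $\Lambda$ completes the proof. ∎

### C.3 Proof of Corollary 3.3

**Lemma C.7 (Signaling by Shifts).** Let $u$ be uniform on $[u_0,u_1]$. Suppose that all channel averages of $y_u$ lie in $(-\vartheta,\vartheta)$ with probability at least $1-p$. Then
$$\inf_{f\in\mathcal F(N,\kappa)}\mathcal E(f)^{1/2}\le\log^{1/2}\Big(1+\frac{CL\vartheta^{2d}}{(N\kappa^d)^2}\Big)+C\sqrt L\,p^{1/4}+Ce^{-cL}.$$

*Proof.* The grid $\mathcal G=2\vartheta\mathbb Z^d\cap[0,\kappa]^d$ has at least $(\kappa/(2\vartheta))^d$ points. Apply the construction of Theorem 3.1 with $N|\mathcal G|$ intervals. Label them by pairs $(i,v)$ with $i\le N$ and $v\in\mathcal G$. Let $F_{i,v}$ be the minimizer for that interval, with its values projected onto the ball of radius $R=2\sqrt{d_0/u_0}$. Set $F_{i,v}=0$ for unused labels.

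On interval $(i,v)$, use $\gamma=1$ and $\tilde b=v$, and activate only backbone $i$. That backbone rounds the vector of channel averages of $X'$ to the nearest $\hat v\in\mathcal G$. It then outputs $F_{i,\hat v}(X'-\hat v\mathbf 1^\top)$. We have $\hat v=v$ except with probability at most $p$.

The true score is $G=-\mathbb E[Z\mid y_u,u]/\sqrt u$. Jensen's inequality and Gaussian concentration give
$$\mathbb E\|G\|^4\le CL^2,\qquad\mathbb E(\|G\|-R)_+^2\le Ce^{-cL}.$$
Projection is a contraction, so it adds at most $Ce^{-cL}$ to the $L^2$ error. By Cauchy–Schwarz, incorrect rounding adds at most $C\sqrt L\,p^{1/4}$. ∎

Assumption 2.2 implies $\mathbb Ee^{A_2\|h\|^2/4}\le e^{CL}$. Hence
$$\Pr[\|y_u\|\ge C\sqrt L]\le e^{-L}.\tag{C.5}$$
Each channel average has absolute value at most $\|y_u\|/\sqrt L$. Lemma C.7 with $\vartheta=C$ and $p=e^{-L}$ proves the upper bound of Corollary 3.3. The lower bound follows from Theorem 3.2 and $\mathcal E\ge0$, since $\delta$ is arbitrary. ∎

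## D Proofs of Section 4

### D.1 Proof of Proposition 4.1

It suffices to approximate
$$f^\star(X,t)=X+\sigma(t)\nabla\log p_t(X)=\beta(t)\,\mathbb E\big[h\mid\beta(t)h+\sqrt{\sigma(t)}Z=X\big]$$
in $L^2(P_t)$, uniformly in $t$. This map is jointly continuous, and its fourth moments are at most $\mathbb E\|h\|^4$.

Fix $\eta>0$. Choose $K$ so that clipping $f^\star$ entrywise to $[-K,K]$ costs at most $\eta$ in every $L^2(P_t)$. Put $p=\eta^2/(8K^2d_0)$, and choose a cube $Q$ with $P_t(Q^c)\le p$ for all $t$.

Partition $Q$ into finitely many cells $Q_i$, and $[T_0,T]$ into intervals $I_1,\dots,I_J$. Make them small enough that, on $Q_i\times I_j$, the clipped target is within $\eta$ of one of its values $Y_{ij}$.

Let $S\in\mathbb R^{d\times L}$ have ones in its first row and zeros elsewhere. The points $X_{ij}=(i+j/(2J))S$ are distinct. Choose a continuous map that equals $Y_{ij}$ on a small ball around each $X_{ij}$. Apply Lemma B.2 and average over a common translation within these balls. This gives a composition of blocks $g$ and a matrix $E$ with
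$$\|g(X_{ij}+E)-Y_{ij}\|<\eta\qquad\text{for all }i,j.$$
Clip $g$ to $[-K,K]$. By continuity, these inequalities persist within some radius $r>0$ of the points $X_{ij}+E$.

The densities $p_t$ are uniformly bounded. By Appendix B.2, some $f_1\in\mathcal T_p^{2,1,4}$ is within $r$ of $iS+E$ on each $Q_i$, outside a set of $P_t$-probability at most $p$ for all $t$. Define
$$f(X,t)=g\Big(f_1(X)+\frac j{2J}S\Big)\qquad\text{for }t\in I_j .$$
The added term changes one entry of the output bias in the last block of $f_1$. The $L^2(P_t)$ distance from $f$ to $f^\star$ is at most $3\eta+2K\sqrt{2d_0p}=4\eta$. Take $\eta=\epsilon\sigma(T_0)/4$. ∎

### D.2 Proof of Proposition 4.2

The encoder $BO$ replaces $h$ by $O^\top h$. Choose $O$ from Haar measure. Each channel average of $O^\top y_u$ then has the form $\langle y_u,\theta\rangle/\sqrt L$, where $\theta$ is uniform on the unit sphere and independent of $y_u$. For fixed $y\ne0$,
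$$\Pr\big[|\langle y,\theta\rangle|\ge x\|y\|/\sqrt{d_0}\big]\le2e^{-x^2/2}.$$
Together with (C.5), this gives the hypothesis of Lemma C.7, on average over $O$, with $\vartheta=C\sqrt{\log L/L}$ and $p=L^{-2d}$. Fix an $O$ for which the hypothesis holds, and apply the lemma with $N=\kappa=1$. ∎
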